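# On the Approximation Limits of Constrained Input Selection for Switched Structured Systems under Mode-Wise Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xia, Liu and Sun solve minimum cost input selection for switched structured systems by linear programming (LP). They assume a condition on the incidence matrix between the source components and the inputs of all modes together. This paper studies what remains when the condition holds only for each mode's own block of columns, for a fixed number $p\ge2$ of modes.

For laminar conditions with natural closure properties, the integrality gap of their LP is attained by a polynomial-time algorithm, and every smaller approximation factor is NP-hard. Under the row-signing form of restricted total unimodularity, this threshold is exactly $3p/4$ when the state matrices alone meet the rank condition. For arbitrary systems it lies in $[3p/4,(3p+1)/4]$. Under the extended SSSI and the block-diagonal monotone constraints, it is found exactly for arbitrary systems. The respective values are $3/2$ and $1.651\ldots$ for two modes, and $p/2+1/3+O(1/p)$ and $p/2+2/3+O(1/p)$ in general.

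The hardness statements use the Unique Games Theorem, a 2026 preprint. The algorithms and integrality gaps do not.

**Keywords:** structural controllability, input selection, switched system, integrality gap, hardness of approximation

## 1. Introduction

Selecting a cheapest set of inputs from a given list so that a system is structurally controllable is NP-hard [2]. Work on this problem has taken two directions. One seeks tractable input structures, such as dedicated inputs [3]. The other seeks approximation algorithms [4]. Switched systems without a prescribed list of inputs are treated in [5].

Zhang, Xia, Liu and Sun [1] take the first direction. For a system with $p$ modes they consider the matrix $[w^1,\dots,w^p]$. The block $w^k$ records which inputs of mode $k$ enter which source strongly connected components (SCCs) of the union digraph. Their LP is exact under the source-SCC separated input (SSSI) constraint, which allows at most one nonzero in each column. They also propose three wider conditions: the extended SSSI constraint, monotone constraints, and restricted total unimodularity (TU).

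The SSSI constraint holds for the whole matrix as soon as it holds for each block. The wider conditions lack this property (compare [1, Remark 7]). Yet the actuators of different modes may well be designed separately. How far can the results of [1] be carried if each block is regular on its own?

**Main contributions:** For fixed $p\ge2$ and every admissible laminar condition (Definition 2), we prove that no polynomial-time algorithm beats the integrality gap of the LP of [1], unless P = NP. We also give a rounding that attains this gap. The resulting thresholds are as follows. "Full rank" means that the state matrices alone meet the rank condition.

| Condition on each block $w^k$ | Full-rank systems | All systems |
|---|---|---|
| extended SSSI | $p/2$ † | exact; $p/2+1/3+O(1/p)$ |
| block-diagonal monotone | $p/2$ | exact; $p/2+2/3+O(1/p)$ |
| restricted TU, signing form | $3p/4$ | in $[3p/4,\ (3p+1)/4]$ |
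| restricted TU, determinant form | $p$ † | in $[p,\ p+1]$ † |

The two forms of restricted TU are presented as equivalent in [1]. They are not, and their thresholds differ. As a by-product, input selection for a *fixed* system with a TU incidence matrix is NP-hard to approximate within $1.65$. All hardness claims rest on [19]. Without that preprint they hold under the Unique Games Conjecture [18].

The entries marked † follow readily from the closest earlier work.

- With full rank, the first row is vertex cover in $p$-partite hypergraphs. The bound $p/2$ is due to Lovász [7], its tightness to [8], and the hardness to [9].
- The last row contains the problem of piercing $p$-track intervals. The algorithm, gap and hardness for that problem are in [10], [11] and [12].

What is new is the intermediate threshold $3p/4$, and the exact effect of the rank condition.

Several tools are borrowed. Rounding with random thresholds appears in [7, 8, 13]. Turning LP gaps into hardness is the theme of [14], which treats constraints of bounded arity; the rank condition is not of that kind. Our reduction adapts the subcube construction of Bansal and Khot [15] and Svensson [16].

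Section 2 states the problem and Section 3 collects known facts. Section 4 proves that the LP is optimal, and Section 5 evaluates its gap. Section 6 gives examples and Section 7 concludes.

For a vector $x$ we write $x(S)=\sum_{j\in S}x_j$. Also $a^+=\max(a,0)$ and $[n]=\{1,\dots,n\}$.

## 2. Problem formulations

Consider the structured switched system $\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u$ with $n$ states and modes $1,\dots,p$. Let $U_k$ be the set of columns of $B_k$, and let $U$ be the disjoint union of these sets. Input $j\in U$ has a rational cost $c_j\ge0$. We assume that the system with all inputs is structurally controllable.

**Problem $\mathcal P_4$ of [1]:** minimize $c(J)$ over the sets $J\subseteq U$ that make the system structurally controllable.

The case $p=1$ is called $\mathcal P_1$. Our lower bounds also apply to the cardinality-constrained problem $\mathcal P_5$ of [1], which contains $\mathcal P_4$.

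Let the union of the state digraphs have $r$ source SCCs. The *source set* $R_i\subseteq U$ consists of the inputs with an edge into the $i$th of them. Row $i$ of $w^k$ is the indicator vector of $R_i\cap U_k$. We identify $w^k$ with the family $\mathcal F_k$ of the nonempty sets $R_i\cap U_k$, ignoring repetitions.

**Definition 1.** The conditions of [1] give four classes of blocks.

- $\mathcal E$ (extended SSSI): distinct members of the family are disjoint.
- $\mathcal M$ (block-diagonal monotone): the family is a disjoint union of chains. As in the appendix of [1], each diagonal block is monotone in a single direction after permutations.
- $\mathcal L$ (restricted TU, signing form): every set of rows can be signed so that its sum is a $0/1$ vector.
- $\mathcal T$ (restricted TU, determinant form): the block with an all-ones row appended is TU.

The Appendix shows that $\mathcal L$ consists exactly of the *laminar* families, in which any two members are nested or disjoint. It also shows that $\mathcal E\subset\mathcal M\subset\mathcal L\subsetneq\mathcal T$.

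**Definition 2.** A class $\mathcal C$ of laminar families is *admissible* if it contains the family with one singleton and is closed under relabelling, subfamilies and disjoint unions. A system is *mode-wise $\mathcal C$* if $\mathcal F_k\in\mathcal C$ for every $k$.

The classes $\mathcal E,\mathcal M,\mathcal L$ are admissible.

A system has *full rank* if $[A_1,\dots,A_p]$ has generic rank $n$. This holds, for instance, if every state has a self-loop. We treat two settings together: $\kappa=0$ refers to full-rank systems, and $\kappa=1$ to all systems.

## 3. Preliminaries

**Lemma 1** ([6]; see [1, Lemma 4]). A set $J$ is feasible if and only if both of the following hold:

(a) $J$ meets every source set;

(b) the bipartite graph of $[A_1,\dots,A_p,B(J)]$ has a matching covering all $n$ rows, where $B(J)$ consists of the selected columns.

We call (b) the *rank condition*. Let $Q$ be the set of $t\in[0,1]^U$ for which some fractional matching covers all rows, with load at most $1$ on each state column and at most $t_j$ on input $j$. The relaxation in [1] is

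$$\mathrm{LP}=\min\{c\cdot t:\ t\in Q,\ \ t(R_i)\ge1\ \text{ for all }i\}.$$

Its *integrality gap* on a class of systems is the supremum of $\mathrm{OPT}/\mathrm{LP}$. The set $Q$ is upward closed in $[0,1]^U$, and it is the whole cube for full-rank systems.

The next lemma is essentially the SSSI theorem of [1].

**Lemma 2.** Let $\mathcal D$ be a family of disjoint subsets of $U$. Let $x\in Q$ satisfy $x(S)\ge1$ for all $S\in\mathcal D$. One can find in polynomial time a set $J$ that satisfies (b), meets every member of $\mathcal D$, and has $c(J)\le c\cdot x$.

**Proof.** Build a flow network as follows.

- The source feeds a node for each $S\in\mathcal D$ through an arc with lower bound $1$.
- Input $j$ is fed through an arc of capacity $1$ and cost $c_j$. This arc starts at the member of $\mathcal D$ containing $j$, or at the source if there is none.
- The source feeds each state column through an arc of capacity $1$.
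- Columns feed rows along the edges of the bipartite graph.
- Each row sends exactly one unit to the sink. Inputs may send any surplus to the sink.

The vector $x$ and its fractional matching give a feasible flow of cost $c\cdot x$. The inputs used by an integral minimum cost flow form the required set. ∎

A *unique game* is a bipartite graph $(Y,Z,E)$ with a permutation $\pi_e$ of $[L]$ on each edge. A labelling $\ell$ satisfies $e=(y,z)$ if $\ell(y)=\pi_e(\ell(z))$. The *value* is the largest fraction of edges that one labelling satisfies.

**Lemma 3** (Unique Games Theorem [19], conjectured in [18]). For all $\zeta,\gamma\in(0,1/2)$ there is $L$ such that it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\gamma$.

Suppose that $\varepsilon L$ is an integer. Let $\Omega$ be the set of pairs $\omega=(a,I)$, where $a\in\mathbb Z_q^L$ and $I$ is a sequence of $\varepsilon L$ indices from $[L]$. Define the subcube

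$$C_\omega=\{a'\in\mathbb Z_q^L:\ a'_i=a_i\text{ for all }i\notin I\}.$$

For $f:\mathbb Z_q^L\to\{0,1\}$, let $\mathrm{Inf}_i^{\le d}(f)$ be the usual degree-$d$ influence of coordinate $i$ under the uniform measure. These influences sum to at most $d$.

**Lemma 4** ([16, Theorem 4.1], a consequence of [17]). For all $\varepsilon,\delta>0$ and $q$, there are $\eta>0$ and integers $\nu,d$, independent of $L$, with the following property. Let $f_1,\dots,f_\nu:\mathbb Z_q^L\to\{0,1\}$ have means at least $\delta$. Suppose that no coordinate has degree-$d$ influence above $\eta$ on two of them. Then the fraction of $\omega\in\Omega$ for which all the $f_i$ vanish on $C_\omega$ is at most $\delta$.

**Lemma 5** ([20]). Let a distribution have a monotone density on its support $[a,b]$. Suppose that its mean $m$ satisfies $a+\frac{b-a}p\le m\le b-\frac{b-a}p$. Then there are $p$ random variables with this distribution whose sum is almost surely $pm$.

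## 4. Optimality of the LP-relaxation

### 4.1 A formula for the threshold

A *template* $(V,\mathcal F,t,c)$ consists of a finite set $V$, a family $\mathcal F$ of nonempty subsets, and rational vectors $t\in[0,1]^V$ and $c\ge0$. We call $t(S)$ the *mass* of $S$. For $s\ge0$ put

$$v(s)=\min\{c\cdot x:\ x\in[0,1]^V,\ x\ge\kappa t,\ \ x(S)\ge1\text{ for all }S\in\mathcal F\text{ with }t(S)>s\}.\tag{1}$$

This function is nonincreasing, takes values in $[0,c(V)]$, and changes only at masses of members.

Let $\mathcal D(s)$ consist of the inclusion-minimal sets among the members of mass greater than $s$. If $\mathcal F$ is laminar, these sets are disjoint. Hence

$$v(s)=\kappa\,c\cdot t+e(s),\qquad e(s)=\sum_{S\in\mathcal D(s)}(1-\kappa t(S))^+\min_{j\in S}c_j.\tag{2}$$

For templates $(V_k,\mathcal F_k,t_k,c_k)$, $k\in[p]$, on disjoint ground sets, write

$$\Lambda=\sum_k c_k\cdot t_k,\qquad W=\min\Big\{\sum_kv_k(s_k):\ s_k\ge0,\ \sum_ks_k<1\Big\}.$$

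Let $\rho_p^\kappa(\mathcal C)$ be the supremum of $W/\Lambda$ over all tuples with $\mathcal F_k\in\mathcal C$ and $\Lambda>0$.

Taking $s_k$ just below $1/p$ and $x=\min(1,pt)$ shows that $W\le p\Lambda$. In particular $\rho_p^\kappa(\mathcal C)\le p$, and $W=0$ whenever $\Lambda=0$.

The first main result follows. Its proof is in Section 4.2.

**Theorem 1.** Fix $p\ge2$, an admissible class $\mathcal C$ and $\kappa\in\{0,1\}$, and put $\rho=\rho_p^\kappa(\mathcal C)$. Consider $\mathcal P_4$ on mode-wise $\mathcal C$ systems with $p$ modes, restricted to full rank if $\kappa=0$.

(i) A feasible set of cost at most $\rho\cdot\mathrm{LP}$ can be found in deterministic polynomial time.

(ii) The integrality gap equals $\rho$.

(iii) Given Lemma 3, approximation within any constant $\rho'$ with $1\le\rho'<\rho$ is NP-hard.

### 4.2 Analysis

**Proof of Theorem 1(i).** Compute an optimal LP solution $t$. Regard each $(U_k,\mathcal F_k)$, with the restrictions of $t$ and $c$, as a template. Find $s_1,\dots,s_p$ attaining $W$. It suffices to try $0$ and the masses of members for each $s_k$, so there are at most $(r+1)^p$ choices.

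Since $t(R_i)\ge1>\sum_ks_k$, some mode $k$ has $t(R_i\cap U_k)>s_k$. Thus every source set contains a member of the disjoint family $\mathcal D=\bigcup_k\mathcal D_k(s_k)$.

Concatenate the minimizers in (1) into a vector $x$. If $\kappa=1$, then $x\ge t$, so $x\in Q$. If $\kappa=0$, then $Q$ is the whole cube. Lemma 2 now gives a feasible set of cost at most $W\le\rho\cdot\mathrm{LP}$. ∎

For the lower bounds we use the rank condition to impose quotas.

**Lemma 6.** Let $\mathcal R$ be a family of nonempty subsets of $U=U_1\cup\dots\cup U_p$. Let $P_1,\dots,P_l\subseteq U$ be disjoint, with integer quotas $0\le n_i\le|P_i|$. One can construct in polynomial time a system with one extra input $u_0$, of cost zero and in mode $1$, such that:

- its source sets are the members of $\mathcal R$ and $\{u_0\}$;
- $J\cup\{u_0\}$ is feasible exactly when $J$ meets every member of $\mathcal R$ and $|J\cap P_i|\ge n_i$ for all $i$;
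- every $t\in[0,1]^U$ with $t(R)\ge1$ for all $R\in\mathcal R$ and $t(P_i)\ge n_i$ for all $i$ is LP-feasible, with $t_{u_0}=1$.

If there are no quotas, $u_0$ can be omitted and the system has full rank.

**Proof.** Take $A_2=\dots=A_p=0$. For each $R\in\mathcal R$, create a state with a self-loop that is actuated by the inputs in $R$. Without quotas, this completes the construction.

Otherwise add a state $x_0$ actuated by $u_0$, and a state $x_0'$. For each $i$, add a group of $n_i$ states, each actuated by all inputs in $P_i$. Draw edges from $x_0$ to $x_0'$ and to all group states. The source sets are as claimed.

In a matching that covers all rows, row $x_0$ must use $u_0$, and row $x_0'$ must use column $x_0$. Group $i$ must therefore be matched into $P_i$. All other rows can use their self-loops. This proves the second claim.

For the third claim, put weight $t_j/t(P_i)$ on each edge from $j\in P_i$ to group $i$. ∎

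Fix $p$ templates, and let $q\ge2$ be a common denominator of the entries of the $t_k$. A *type* is a tuple $(S_1,\dots,S_p)$ with $S_k\in\mathcal F_k\cup\{\emptyset\}$ and $\sum_kt_k(S_k)\ge1$.

In both constructions below, mode $k$ consists of disjoint copies of $V_k$. Each member of $\mathcal R$ is a union of one copy of each $S_k$ of some type. By admissibility, Lemma 6 then produces a mode-wise $\mathcal C$ system.

**Proof of Theorem 1(ii).** Take $q$ copies of each $V_k$, with the costs $c_k$. Let $\mathcal R$ contain the unions for all types and all choices of copies. If $\kappa=1$, impose the quota $qt_k(j)$ on the $q$ copies of each $j\in V_k$. Copying the vectors $t_k$ shows that $\mathrm{LP}\le q\Lambda$.

Let $J$ be feasible. Let $s_k$ be the largest mass of a set in $\mathcal F_k\cup\{\emptyset\}$ that $J$ misses in some copy. Then $\sum_ks_k<1$, since otherwise $J$ would miss a member of $\mathcal R$.

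The average of the indicator vector of $J$ over the copies of $V_k$ is feasible in (1) at $s_k$. Hence $c(J)\ge qW$, and the gap is at least $W/\Lambda$. Together with (i), this proves (ii). ∎

**Proof of Theorem 1(iii).** Choose templates with $W/\Lambda>\rho'$. Put $N=\sum_k|\mathcal F_k|$ and $\bar c=\sum_kc_k(V_k)$.

*Parameters.* Let $\varepsilon<1/p$ be the reciprocal of a large integer. Take $\eta,\nu,d$ from Lemma 4 with $\delta=\varepsilon$. Put $M=\nu/\varepsilon$ and $H=\lceil Nd/\eta\rceil$.

Take a game from Lemma 3 with $\zeta=\varepsilon/M$ and $\gamma=\varepsilon/(MH)^2$. We may assume that $\varepsilon L$ is an integer. Indeed, replacing $[L]$ by $[L]\times[1/\varepsilon]$, with the permutations acting on the first factor, preserves the value.

*Arcs.* Order $V_k$ so that every member of $\mathcal F_k$ is consecutive, which is possible for a laminar family. In this order, give the elements $j$ successive runs of $qt_k(j)$ integers. Reduce the runs modulo $q$ to obtain sets $\Gamma(j)\subseteq\mathbb Z_q$.

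For $S\in\mathcal F_k\cup\{\emptyset\}$, the set $\Gamma(S)=\bigcup_{j\in S}\Gamma(j)$ is a cyclic interval of size $\min(q,qt_k(S))$. For each type we can therefore fix shifts $h_1,\dots,h_p$ such that

$$\bigcup_k\big(\Gamma(S_k)-h_k\big)=\mathbb Z_q.\tag{3}$$

*Construction.* A *star* $\sigma$ consists of a vertex $y\in Y$ and a sequence of edges $e_i=(y,z_i)$, $i\in[M]$. Let $\mu(\sigma)$ be its probability when $y$ is drawn in proportion to its degree and the $e_i$ are independent uniform edges at $y$. Each $e_i$ is then uniform on $E$.

For each mode $k$, star $\sigma$ and $\omega\in\Omega$, create a copy $(k,\sigma,\omega)$ of $V_k$. Its costs are $c_k\,\mu(\sigma)/|\Omega|$. This copy *touches* the point $(z,b)\in Z\times\mathbb Z_q^L$ if, for some $i$, we have $z_i=z$ and $b\circ\pi_{e_i}^{-1}\in C_\omega$.

The members of $\mathcal R$ are formed as follows, in all possible ways. Take a type and a point $(z,b)$. For each $k$ with $S_k\ne\emptyset$, take a copy of $V_k$ touching $(z,b+h_k\mathbf 1)$. Form the union of the corresponding copies of the sets $S_k$.

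If $\kappa=1$, then for each $k$, $\sigma$ and $j\in V_k$, impose the quota $t_k(j)|\Omega|$ on the $|\Omega|$ copies of $j$ belonging to $\sigma$. This quota is an integer because $q$ divides $|\Omega|$.

Since $p,M,L$ and the templates are fixed, the construction has polynomial size.

*Completeness.* Let $\ell$ satisfy a fraction at least $1-\zeta$ of the edges. Consider the copy $(k,\sigma,(a,I))$, where $\sigma$ has centre $y$. Select the whole copy if $\sigma$ contains a violated edge or if $\ell(y)\in I$. Otherwise select $\{j:a_{\ell(y)}\in\Gamma(j)\}$.

Since $a_{\ell(y)}$ is uniform, all quotas are met. Each of the two exceptional events has probability at most $\varepsilon$. The cost is therefore at most

$$\Lambda+2\varepsilon\bar c.\tag{4}$$

Consider a member of $\mathcal R$ arising from $(z,b)$. By (3), some $k$ has $b_{\ell(z)}+h_k\in\Gamma(S_k)$. The copy used for this $k$ is either wholly selected or satisfies $a_{\ell(y)}=b_{\ell(z)}+h_k$. In both cases $S_k$ is met in that copy. So the selection is feasible.

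*Soundness.* Suppose that the value is at most $\gamma$, and let $J$ be feasible. For $z\in Z$ and $S\in\mathcal F_k$, put $f_{z,S}(b)=1$ if $J$ meets $S$ in every copy of $V_k$ touching $(z,b)$. Put $f_{z,S}(b)=0$ otherwise.

Let $s_k(z)$ be the largest mass of a set $S\in\mathcal F_k$ with $\mathbb Ef_{z,S}<\varepsilon$, or $0$ if there is no such set. We claim that

$$\sum_ks_k(z)<1\quad\text{for every }z.\tag{5}$$

Otherwise the maximizing sets, with $\emptyset$ where there is none, form a type. Since $p\varepsilon<1$, some $b$ has $f_{z,S_k}(b+h_k\mathbf 1)=0$ for all $k$ with $S_k\neq\emptyset$. The copies witnessing these zeros give a member of $\mathcal R$ that $J$ misses. This proves (5).

Let $\mathcal I(z)$ be the set of coordinates with degree-$d$ influence above $\eta$ on some $f_{z,S}$. Then $|\mathcal I(z)|\le H$. Call a star *good* if the $M$ sets $\pi_{e_i}(\mathcal I(z_i))$ are pairwise disjoint.

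To see that most stars are good, label each $z$ at random from $\mathcal I(z)$. Independently, let each $y$ choose a random incident edge $e=(y,z)$ and a random label from $\pi_e(\mathcal I(z))$. Use arbitrary labels where the lists are empty. The expected fraction of satisfied edges is at least

$$H^{-2}\,\Pr_\sigma\big[\pi_{e_1}(\mathcal I(z_1))\cap\pi_{e_2}(\mathcal I(z_2))\neq\emptyset\big].$$

This is at most $\gamma$. By a union bound over pairs, the stars that are not good have total probability at most $M^2H^2\gamma=\varepsilon$.

Fix a good star $\sigma$ and a mode $k$. Let $s^*$ be the $\nu$th smallest of $s_k(z_1),\dots,s_k(z_M)$, and choose $\nu$ indices $i$ with $s_k(z_i)\le s^*$.

Let $S\in\mathcal F_k$ have mass greater than $s^*$. The $\nu$ functions $a'\mapsto f_{z_i,S}(a'\circ\pi_{e_i})$ have means at least $\varepsilon$, by the definition of $s_k(z_i)$. No two share an influential coordinate, because $\sigma$ is good. If $J$ misses $S$ in the copy $(k,\sigma,\omega)$, all these functions vanish on $C_\omega$. By Lemma 4, this happens for at most an $\varepsilon$ fraction of the $\omega$.

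Now select the whole copy whenever some such $S$ is missed in it. This affects at most an $N\varepsilon$ fraction of the $\omega$. Afterwards the average indicator vector over $\omega$ is feasible in (1) at $s^*$; the quotas give $x\ge\kappa t_k$. So the average $c_k$-cost of $J$ over these copies is at least $v_k(s^*)-N\varepsilon\,c_k(V_k)$.

Fewer than $\nu=\varepsilon M$ of the numbers $v_k(s_k(z_i))$ exceed $v_k(s^*)$. Hence

$$v_k(s^*)\ge\frac1M\sum_{i=1}^Mv_k(s_k(z_i))-\varepsilon\,c_k(V_k).$$

Sum over $k$, apply (5) to each $z_i$, and sum over the good stars with weights $\mu$. We obtain

$$c(J)\ge(1-\varepsilon)\big(W-(N+1)\varepsilon\bar c\big).\tag{6}$$

For small $\varepsilon$, the ratio of (6) to (4) exceeds $\rho'$. ∎

**Remark 1.** Both lower-bound proofs use only (1) and an ordering of $V_k$ in which all members are consecutive. They therefore also apply to templates of intervals, and then produce interval blocks.

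## 5. Values of the threshold

### 5.1 The laminar conditions

**Theorem 2.** For every $p\ge2$,

$$\rho_p^0(\mathcal L)=\frac{3p}4,\qquad \frac{3p}4\le\rho_p^1(\mathcal L)\le\frac{3p+1}4.$$

**Theorem 3.** For every $p\ge2$, $\rho_p^0(\mathcal E)=\rho_p^0(\mathcal M)=p/2$. For arbitrary systems the values are as follows.

(a) $\rho_2^1(\mathcal E)=3/2$. For $p\ge3$, $\rho_p^1(\mathcal E)=1/u$, where $u\in(0,1)$ solves

$$\frac{1-u}{u}\ln\frac1{1-u}=1-\frac1p.$$

(b) $\rho_2^1(\mathcal M)=1+\frac1{2u}=1.651\ldots$, where $u\in(\frac12,1)$ solves $2(1-u)e^u=1$. For $p\ge3$, $\rho_p^1(\mathcal M)=1+\frac{p-1}{pu}$, where $u\in(0,1)$ solves

$$\frac1u\ln\frac1{1-u}=\frac p{p-1}.$$

Expanding the two equations at $u=0$ gives $\rho_p^1(\mathcal E)=\frac p2+\frac13+O(\frac1p)$ and $\rho_p^1(\mathcal M)=\frac p2+\frac23+O(\frac1p)$.

### 5.2 Analysis

Put $\psi(s)=(1-\kappa s)^+$. Call an atomless distribution on $[0,1]$ *usable* if there are $p$ random variables with this law whose sum is almost surely at most $1$. Write $G$ for its distribution function. For $\theta\sim G$ and a member $T$ of a laminar template, define

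$$\Phi(T)=\mathbb E\sum_{S\in\mathcal D(\theta),\,S\subseteq T}\psi(t(S)),\qquad K(b)=\int_0^b\psi\,dG.$$

**Lemma 7.** Let $\mathcal C$ be admissible.

(i) If $G$ is usable and $\Phi(T)\le\beta\,t(T)$ for all members $T$ of all templates of $\mathcal C$, then $\rho_p^\kappa(\mathcal C)\le\kappa+\beta$.

(ii) If a template of $\mathcal C$ with $c\cdot t>0$ has $e(s)\ge\lambda_0-\lambda_1s$ on $[0,1)$, where $\lambda_1\ge0$, then $\rho_p^\kappa(\mathcal C)\ge\kappa+(\lambda_0-\lambda_1/p)/(c\cdot t)$.

**Proof.** (i) For $\lambda\ge0$, let $\mathcal H_\lambda$ consist of the maximal members contained in $\{j:c_j>\lambda\}$. These are disjoint. By (2),

$$\mathbb E\,e(\theta)=\int_0^\infty\sum_{T\in\mathcal H_\lambda}\Phi(T)\,d\lambda\le\beta\int_0^\infty t(\{j:c_j>\lambda\})\,d\lambda=\beta\,c\cdot t.$$

Take $\theta_1,\dots,\theta_p\sim G$ with sum at most $1$. Almost surely each $\theta_k$ is positive and is not the mass of a member. It can then be decreased slightly without changing $v_k(\theta_k)$. Hence $W\le\mathbb E\sum_kv_k(\theta_k)\le(\kappa+\beta)\Lambda$.

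(ii) Use this template in all $p$ modes and add the $p$ inequalities. ∎

Some templates below are described as a continuum of disjoint pieces, indexed by $b$ and carrying a cost density. This stands for the finite templates in which $b$ runs over a grid of mesh $1/n$ and the costs are the density divided by $n$. Both $c\cdot t$ and $e(s)$ are then Riemann sums, and they converge uniformly in $s$. So Lemma 7(ii) applies in the limit. Irrational costs are always understood to be approximated by rationals.

**Proof of Theorem 2.** Put $a=2/(3p)$, so that $a\le1/3$.

*Lower bound.* For each $b\in[a,2a]$ take four elements of mass $b/2$, each with cost density $1/a$. The members are the four singletons, two disjoint pairs, and the whole quadruple. With $b$ uniform on $[a,2a]$ and $\kappa=0$,

$$e(s)=2\Pr[b>2s]+\Pr[b>s]+\Pr[b>s/2].$$

This function is piecewise linear through $(0,4)$, $(a/2,4)$, $(a,2)$, $(2a,1)$ and $(4a,0)$, and is zero afterwards. Hence $e(s)\ge3-s/a$.

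Also $c\cdot t=3a=2/p$. Lemma 7(ii) gives $\rho_p^0(\mathcal L)\ge(3/2)/(2/p)=3p/4$. Finally, $\rho_p^1(\mathcal L)\ge\rho_p^0(\mathcal L)$ by (1).

*Upper bound.* Let $G$ be uniform on $[a,2a]$. Its mean is $1/p$, so it is usable by Lemma 5. Put

$$\beta=\frac{K(2a)}{2a}=\frac{3(p-\kappa)}4.$$

Direct integration gives, for $b\in[a,2a]$,

$$\beta b-K(b)=\tfrac12\,\big(1-G(b)\big)\big(1-\kappa(b+a/2)\big).\tag{7}$$

Both factors are nonnegative, since $b+a/2\le5/6$. Thus $K(b)\le\beta b$ for all $b\ge0$.

Define $\bar K(s)=K(s)$ for $s\le2a$ and $\bar K(s)=\beta s$ for $s\ge2a$. Then $K(s)\le\bar K(s)\le\beta s$. We prove by induction that

$$\Phi(T)\le\bar K(t(T)).$$

For fixed $\theta$, the sum defining $\Phi(T)$ is the maximum of $\sum\psi(t(S))$ over disjoint collections of members inside $T$ with mass above $\theta$. This holds because $\psi$ is nonincreasing and nonnegative. So enlarging the laminar family cannot decrease $\Phi$. We may therefore assume that all singletons are members, and that every other member is a disjoint union of two members.

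A singleton of mass $s$ has $\Phi=G(s)\psi(s)\le K(s)$.

Now let $T$ be the disjoint union of $T_1$ and $T_2$, with masses $b\le b'$, and put $s=b+b'$. The set $T$ belongs to $\mathcal D(\theta)$ exactly when $b'\le\theta<s$. Hence

$$\Phi(T)=\Phi(T_1)+\Phi(T_2)+\big(G(s)-G(b')\big)\psi(s).$$

There are three cases.

- If $b'\ge2a$, the last term vanishes. So $\Phi(T)\le\beta s=\bar K(s)$.
- If $b'<2a$ and $b\le a$, then $\Phi(T_1)=0$. So $\Phi(T)\le K(b')+\int_{b'}^s\psi\,dG=K(s)$.
- If $a<b\le b'<2a$, then $s>2a$ and $G(s)=1$. Apply (7) at $b$ and at $b'$, and use $G(b)\le G(b')$. This gives
$$\beta s-K(b)-K(b')\ge\big(1-G(b')\big)\Big(1-\kappa\,\frac{s+a}2\Big)\ge\big(1-G(b')\big)\psi(s).$$
So $\Phi(T)\le\beta s=\bar K(s)$.

This completes the induction. Lemma 7(i) gives $\rho_p^\kappa(\mathcal L)\le\kappa+\beta=(3p+\kappa)/4$. ∎

**Proof of Theorem 3.** In $\mathcal E$, a member $T$ contains no other member. In $\mathcal M$, at most one member of $\mathcal D(\theta)$ lies in $T$, and its mass exceeds $\theta$. Writing $b=t(T)$, we get

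$$\Phi(T)=G(b)\psi(b)\ \text{ in }\mathcal E,\qquad\Phi(T)\le K(b)\ \text{ in }\mathcal M.\tag{8}$$

*Full rank.* The uniform law on $[0,2/p]$ is usable and has $K(b)\le pb/2$. So $\rho_p^0(\mathcal E)\le\rho_p^0(\mathcal M)\le p/2$.

Conversely, take singletons of mass $b\in[0,2/p]$ with cost density $1$. Then $e(s)\ge2/p-s$ and $c\cdot t=2/p^2$. Lemma 7(ii) gives $\rho_p^0(\mathcal E)\ge p/2$.

From now on $\kappa=1$. We use the following consequence of Lemma 5. An increasing density on $[0,u]$ with mean $1/p$ is usable if $u\ge1/(p-1)$. Indeed, its mean is at least $u/2\ge u/p$, and $1/p\le u-u/p$.

*(a), $p\ge3$.* The equation for $u$ reads $m(u)=1/p$, where

$$m(x)=\sum_{i\ge1}\frac{x^i}{i(i+1)}.$$

This function increases from $0$ to $1$ on $[0,1]$. For $x\le1/2$ we have $m(x)\le\frac x2+\frac{x^2}{6(1-x)}\le\frac{2x}3$. Hence $m(\frac1{p-1})\le\frac1p$, and so $u\ge\frac1{p-1}$.

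Put $\beta=(1-u)/u$ and $G(s)=\beta s/(1-s)$ on $[0,u]$. The density $\beta/(1-s)^2$ is increasing, and

$$1-\mathbb E\theta=\beta\ln\frac1{1-u}=1-\frac1p.$$

So $G$ is usable. Also $G(b)\psi(b)\le\beta b$ for all $b$. By (8) and Lemma 7(i), $\rho_p^1(\mathcal E)\le1+\beta=1/u$.

For the lower bound, take singletons of mass $b\in[0,u]$ with cost density $1/(1-b)$. Then $e(s)=(u-s)^+$ and

$$c\cdot t=\ln\frac1{1-u}-u=\frac{u-1/p}\beta.$$

Lemma 7(ii) gives $\rho_p^1(\mathcal E)\ge1+\beta$.

*(a), $p=2$.* Use the same form of $G$ with $\beta=1/2$ and $u=2/3$. Its inverse is concave, and $G^{-1}(1/2)=1/2$. For $\xi$ uniform on $[0,1]$, we therefore have $G^{-1}(\xi)+G^{-1}(1-\xi)\le1$. So $G$ is usable, and the upper bound is $3/2$.

Conversely, give each mode one singleton of mass $1/2$ and cost $1$. Then $\Lambda=1$. One of $s_1,s_2$ is below $1/2$, so $W\ge3/2$.

*Chain templates.* For a nonincreasing function $g\ge0$ on $[0,1]$, take elements $1,\dots,n$ of mass $1/n$ and costs $g(i/n)$. The members are all prefixes. Then $c\cdot t\to\int_0^1g$ as $n\to\infty$. For $s<1$ we have $e(s)=(1-b)g(b)$, where $b$ is the least multiple of $1/n$ exceeding $s$.

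*(b), $p\ge3$.* The equation for $u$ reads

$$\sum_{i\ge1}\frac{u^i}{i+1}=\frac1{p-1}.$$

The series is increasing, and its value at any $x\le1/2$ is at most $\frac x{2(1-x)}\le x$. So again $u\ge\frac1{p-1}$.

Put $\beta=\frac{p-1}{pu}=1/\ln\frac1{1-u}$. Let $G$ have the increasing density $\beta/(1-s)$ on $[0,u]$. Then $K(b)=\beta\min(b,u)$ and $\mathbb E\theta=1-\beta u=1/p$. So $G$ is usable, and $\rho_p^1(\mathcal M)\le1+\beta$.

For the lower bound, take the chain with $g(b)=(u-b)/(1-b)$ on $[0,u]$ and $g=0$ beyond $u$. Then $e(s)\ge u-s-1/n$, and

$$\int_0^1g=u-\frac{1-u}\beta=\frac{u-1/p}\beta.$$

As $n\to\infty$, Lemma 7(ii) gives $\rho_p^1(\mathcal M)\ge1+\beta$.

*(b), $p=2$.* Here $\ln\frac1{2(1-u)}=u$. Put $\beta=1/(2u)$, and take the density $\beta/\min(s,1-s)$ on $[1-u,u]$. Its integral is $2\beta u=1$. It is symmetric about $1/2$, so it is usable and $K(u)=1/2=\beta u$.

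On $[1-u,u]$ we have $K'\ge\beta$. Integrating back from $u$ gives $K(b)\le\beta b$ on this interval, and hence for all $b\ge0$. So $\rho_2^1(\mathcal M)\le1+\beta$.

For the lower bound, take $n$ even. In both modes use the chain with

$$g=1\text{ on }[0,\tfrac12],\qquad g(b)=\frac{u-b}{1-b}\text{ on }(\tfrac12,u],\qquad g=0\text{ beyond }u.$$

Then $e(s)\ge u-s-1/n$ for all $s<1$, and $e(s)\ge1-s-1/n$ for $s<1/2$. If $s_1+s_2<1$, one of the two is below $1/2$. So $e(s_1)+e(s_2)\ge u-2/n$. Moreover,

$$\int_0^1g=u-(1-u)\ln\frac1{2(1-u)}=u^2.$$

Letting $n\to\infty$ gives $\rho_2^1(\mathcal M)\ge1+u/(2u^2)=1+\beta$. ∎

### 5.3 Totally unimodular matrices

For comparison we record the bounds for the determinant form. They are essentially those of [10, 11, 12].

**Proposition 1.** Fix $p\ge2$, and suppose that every block lies in $\mathcal T$. A feasible set of cost at most $(p+\kappa)\,\mathrm{LP}$ can be found in polynomial time. Even for full-rank systems, the integrality gap is at least $p$ and, given Lemma 3, every constant factor below $p$ is NP-hard.

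**Proof.** Let $t$ be an optimal LP solution. Assign each source set to a mode in which it has mass at least $1/p$. In each mode, $\min(1,pt)$ is a fractional cover of the assigned rows. By total unimodularity, it can be replaced by an integral cover that costs no more. If $\kappa=1$, add the set given by Lemma 2 for $x=t$ and $\mathcal D=\emptyset$.

For the lower bounds, use Remark 1. In each mode take $q^2$ elements of mass $1/q$ and cost $1$, with all intervals as members. Counting disjoint intervals of $\lfloor qs\rfloor+1$ elements gives $v(s)\ge q^2/(qs+1)-1$. By convexity,

$$\frac W\Lambda\ge\frac q{q/p+1}-\frac1q,$$

which tends to $p$ as $q\to\infty$. Interval blocks lie in $\mathcal T$. ∎

Theorem 3 also gives a bound for systems that do not switch.

**Corollary 1.** Consider $\mathcal P_1$ on fixed systems whose incidence matrix is TU. The integrality gap is at least $\rho_2^1(\mathcal M)=1.651\ldots$. Given Lemma 3, every smaller constant factor is NP-hard.

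**Proof.** Apply the constructions of Section 4.2 to the two chains used for Theorem 3(b) with $p=2$. Since $A_2=0$, the resulting system has the same feasible sets and the same LP as the fixed pair $(A_1,[B_1,B_2])$.

Form a tree with centre $o$. Represent each copy of $V_1$ by a path directed towards $o$, and each copy of $V_2$ by a path directed away from $o$. The arcs are the inputs, with element $1$ of each copy next to $o$. Add one more arc for $u_0$.

Every source set is then the arc set of a directed path. So the incidence matrix is the transpose of a network matrix, and it is TU [21, Section 19.3]. ∎

## 6. Illustrative examples

**Example 1.** Let $U_1=\{a_1,a_2\}$ and $U_2=\{b_1,b_2\}$, with unit costs. Apply Lemma 6 to the four sets $\{a_i,b_j\}$, with quota $1$ on each of $U_1$ and $U_2$. Both blocks satisfy the extended SSSI constraint.

A feasible selection needs both inputs of one mode and one input of the other, so it costs at least $3$. The vector with entries $1/2$ on these four inputs is LP-feasible and costs $2$. By Theorem 3, no two-mode system of this class has a larger gap.

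The first few thresholds for arbitrary systems are listed below, rounded to three decimals.

| $p$ | $\rho_p^1(\mathcal E)$ | $\rho_p^1(\mathcal M)$ | $\rho_p^1(\mathcal L)$ |
|---|---|---|---|
| 2 | 1.5 | 1.651 | in $[1.651,\ 1.75]$ |
| 3 | 1.874 | 2.144 | in $[2.25,\ 2.5]$ |
| 4 | 2.363 | 2.651 | in $[3,\ 3.25]$ |

**Example 2.** A mode-wise condition must refer to the source SCCs of the union digraph, as the blocks $w^k$ do. To see this, take any weighted set cover instance. For each element $i$, create states $x_i$ and $x_i'$ with self-loops. Put the edge $x_i'\to x_i$ in mode $1$ and the edge $x_i\to x_i'$ in mode $2$. Each set becomes an input of mode $1$ that actuates the states $x_i$ of its elements.

No input enters a source SCC of its own subsystem, so both subsystems satisfy the SSSI constraint. Yet $\mathcal P_4$ is exactly the given set cover instance. Thus SSSI for each subsystem does not imply joint SSSI, contrary to the comment after Definition 6 in [1].

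**Example 3.** With one mode and unit costs, apply Lemma 6 to the sets $\{1,2\}$ and $\{2,3\}$, with quota $1$ on $\{1,3\}$. The incidence matrix is an interval matrix, so it lies in $\mathcal T$. However, $\mathrm{LP}=3/2$ and $\mathrm{OPT}=2$. So Theorem 3 of [1] does not hold under the determinant form of restricted TU. That theorem is not used in this paper.

## 7. Conclusions

When an admissible laminar condition is imposed on each of a fixed number $p\ge2$ of modes, the LP-relaxation of [1] gives the best possible approximation factor, given the Unique Games Theorem and P ≠ NP. For the extended SSSI and monotone constraints this factor is now known exactly. For the signing form of restricted TU it is exactly $3p/4$ on full-rank systems, and the rank condition adds at most $1/4$.

Three values remain undetermined: that additive term, the threshold for the determinant form within $[p,p+1]$, and the threshold for fixed TU systems within $[1.651,2]$.

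## Appendix: The two forms of restricted TU

Suppose that two rows intersect and neither contains the other. Equal signs give $\pm2$ in a common column. Opposite signs give $-1$ in a column that belongs only to the negative row. So the signing form forces laminarity.

Conversely, take any set of rows of a laminar block. Arrange them in their inclusion forest, with equal rows placed along a path. Give the roots the sign $+$, and alternate the signs with depth. The rows containing a given column form a path starting at a root, so their signed sum is $0$ or $1$.

Listing the columns in depth-first order of the inclusion forest makes every row of a laminar block an interval. An interval matrix remains one when an all-ones row is appended, and interval matrices are TU [21, Section 19.3]. Hence $\mathcal L\subseteq\mathcal T$. The intervals $\{1,2\}$ and $\{2,3\}$ show that this inclusion is strict. The inclusions $\mathcal E\subset\mathcal M\subset\mathcal L$ are immediate.
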